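# Minimax recovery of smooth edges under narrow Gaussian blur by suitably initialized dual norm iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the iterative method based on the square of the $BV$ norm, and the Bregman iteration for isotropic total variation. The image is periodic, positive and piecewise constant, with disjoint closed edges of class $C^s$ for an integer $s\ge3$. It is observed through a Gaussian blur of width $\epsilon\to0$ in white noise of level $\sigma=\epsilon^\alpha$. Under a nondegeneracy condition linking the image and the initial subgradient, and with an a priori parameter choice, a bounded number of steps returns an exactly piecewise constant image with high probability. For $(2s-1)/4<\alpha<s$, its edges have Hausdorff error $O((\sigma^2\epsilon\log\frac1\epsilon)^{s/(2s+1)})$, which is the minimax rate for every such $s$. For $1<\alpha<s$, the iteration attains the $L^1$ error $O(\sigma\sqrt{\log(1/\epsilon)})$, while one-step total variation deblurring cannot do better than $(\sigma^2\epsilon)^{1/3}$, up to logarithms, for any parameter. The usual zero initialization suffices for slightly wavy alternating bands and for small, separated, sufficiently round bright objects. General shapes are covered by an initialization which the data select from a finite list.

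**Key words:** Iterative regularization, Bregman iteration, image deblurring, bounded variation, minimax rate, saturation.

## 1 Introduction

Iterated total variation methods have been used for two decades because they give visibly sharper restorations than a single minimization. Our aim here is to quantify this gain for Gaussian blur and images with curved edges.

Osher et al [20] introduced the Bregman iteration for total variation. Jung, Resmerita and Vese [16], building on the proximal point method of Iusem and Resmerita [15], replaced the total variation by the square of the $BV$ norm and allowed inexact subgradients. They proved subsequential weak* convergence. In their experiments with Gaussian blur, the iteration outperformed the one-step model of Rudin and Osher [21]. Their theory does not explain this observation.

For quadratic penalties the explanation is classical. Tikhonov regularization saturates at the power $2/3$ of the noise level, and iteration removes this barrier [11]. Similarly, Bühlmann and Yu [4] showed that iterated smoothing splines exploit smoothness of any order. For nonquadratic penalties, Burger, Resmerita and He [5] obtained first order estimates in the Bregman distance. Sprung and Hohage [22] reached all orders in Hilbert spaces, and third order in Banach spaces under a variational source condition. Benning and Burger [3] proved recovery of singular vectors without loss of contrast.

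The geometry of one-step solutions was studied by Chambolle et al [7] and Iglesias, Mercier and Scherzer [14], who proved Hausdorff convergence of level lines. The work closest to ours is that of De Castro, Duval and Petit [9]. For a fixed operator and under a nondegenerate source condition, they proved that one-step solutions keep the structure of a piecewise constant image at low noise.

Minimax estimation of edges is treated by Korostelev and Tsybakov [18] and, for indirect data, by Candès and Donoho [6]. Risk bounds for total variation denoising are known for $BV$ balls [13] and for images made of rectangles [8], [24]. These results do not show that a total variation method can exploit the higher smoothness of a curved edge.

We consider positive piecewise constant images on the torus with disjoint closed $C^s$ edges, $s\ge3$ an integer. The blur has width $\epsilon\to0$, the noise level is $\sigma=\epsilon^\alpha$, and $L=\log(1/\epsilon)$. The following statements hold with probability tending to one.

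- Under Assumptions (A) below, for $(2s-1)/4<\alpha<s$ and a suitable parameter, a bounded number of steps locates the edges within $C(\sigma^2\epsilon L)^{s/(2s+1)}$. This distance is far smaller than the blur width, and no estimator has a better worst-case order.
- Under (A), for $1<\alpha<s$ and a suitable parameter, the $L^1$ error is at most $C\sigma\sqrt L$. Even with known edges, the order $\sigma$ cannot be improved.
- For $1<\alpha<s$, the one-step model has $L^1$ error at least $(\sigma^2\epsilon)^{1/3}$, up to logarithms, for all parameters simultaneously. If $\alpha>2$ and some edge has nonconstant curvature, a polynomial gap remains even when moderate errors in the grey values are disregarded.

Assumptions (A) involve the initial subgradient. We verify them for the zero initialization in two families of examples, and show that every shape admits a suitable smooth initialization.

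The proof constructs a candidate solution and then certifies it by duality, as in [9], [10]. We find that, to leading order, the image iteration performs iterated Tikhonov smoothing *along each edge*. The nonlinear corrections are regular enough to be removed by later steps.

Section 2 collects geometric preliminaries. Section 3 proves the error estimates and their optimality. Section 4 treats the initialization, and Section 5 the one-step model.

## 2 Preliminaries

Let $\Omega=\mathbb R^2/\mathbb Z^2$, $TV(u)=|Du|(\Omega)$, $\|u\|_{BV}=\|u\|_1+TV(u)$ and $\operatorname{Per}(F)=TV(\chi_F)$. We write $\partial F$ for the support of $D\chi_F$. Recall (see [1], [7]) that $p\in L^2(\Omega)$ belongs to $\partial TV(u)$ if and only if
$$\int_\Omega p=0,\qquad \int_Fp\le \operatorname{Per}(F)\ \text{ for all }F,\qquad \langle p,u\rangle=TV(u).\tag{1}$$
In this case $p=-\operatorname{div}z$ with $\|z\|_\infty\le1$, and $\int_Ep=\operatorname{Per}(E)$ for every level set $E=\{u>t\}$.

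Let $\Gamma$ be a nonempty finite union of disjoint, closed, embedded $C^2$ curves, called *edges*. The components $\Omega_1,\dots,\Omega_J$ of its complement are called *regions*. A *cartoon* is a function $u=\sum_jc_j\chi_{\Omega_j}$, with $c_j>0$, which jumps across every edge.

We parametrize the edges by arc length, $y\mapsto\gamma(y)$. The unit normal $\nu$ points to the brighter side, and the curvature is defined by $\gamma''=\kappa\nu$. Near $\Gamma$ we use coordinates $\gamma(y)+r\nu(y)$, with Jacobian $1-r\kappa$. The traces of a function $A$ at $r=0\pm$ are $A^\pm$, and we put $[A]=A^+-A^-$ and $\bar A=(A^++A^-)/2$. The signed perimeters $\Pi_j=\int_\Gamma[\chi_{\Omega_j}]\,dy$ satisfy $\sum_j\Pi_j=0$ and $TV(u)=\sum_jc_j\Pi_j$.

For a small function $\psi$ on $\Gamma$, let $\Gamma[\psi]$ be the graph $r=\psi(y)$. Its regions, signed perimeters and curvature are denoted by $\Omega_j[\psi]$, $\Pi_j[\psi]$ and $\kappa[\psi]$. Its length element is $w=((1-\kappa\psi)^2+\psi'^2)^{1/2}$, and
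$$(1-\kappa\psi)\,\kappa[\psi]=(\psi'/w)'+\kappa(1-\kappa\psi)/w.\tag{2}$$

We call a bounded function $p$ *strict* for a cartoon if $\int_Fp<\operatorname{Per}(F)$ whenever $F$ is not, up to a null set, a (possibly empty) union of its regions. The next two lemmas will be used to verify (1). The first is a compactness argument of the kind used in [7], [14].

**Lemma 2.1.** *Let $p^\circ$ be strict for a cartoon with edge set $\Gamma^\circ$, and let $\Lambda,r_0>0$. There is $\eta_1>0$ with the following property. If $\|p\|_\infty\le\Lambda$ and $\|p-p^\circ\|_1\le\eta_1$, then every minimizer $F$ of $\operatorname{Per}(F)-\int_Fp$ has $\partial F$ within distance $r_0$ of $\Gamma^\circ$.*

**Proof:** Let $p_n\to p^\circ$ in $L^1$ with $\|p_n\|_\infty\le\Lambda$, and let $F_n$ be minimizers. Their energies are nonpositive, so their perimeters are bounded. A subsequence converges in $L^1$ to a set $F$ with $\operatorname{Per}(F)\le\int_Fp^\circ$. Thus $F$ is a union of regions.

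By the density estimates for $\Lambda$-minimizers of the perimeter [19, Theorem 21.11], both $F_n$ and its complement occupy a fixed fraction of every disc of radius at most $r(\Lambda)$ centered on $\partial F_n$. Hence points of $\partial F_n$ can accumulate only on $\Gamma^\circ$. □

**Lemma 2.2.** *Let the tube $\mathcal T=\{|r|<r_1\}$ be embedded, with $r_1\|\kappa\|_\infty\le\frac12$ and $|\psi|<r_1/2$. Let $\mathbf n$ be a $C^1$ unit field on $\mathcal T$, normal to $\Gamma[\psi]$, with $\mathbf n\cdot\nu\ge\frac12$. Let $p$ be bounded and continuous off $\Gamma[\psi]$, and assume*
$$\int_{\Omega_j[\psi]}p=\Pi_j[\psi]\ \ \forall j,\qquad 0\le\operatorname{sign}(r-\psi)\,(p+\operatorname{div}\mathbf n)\le\frac1{6r_1}\ \text{ in }\mathcal T.\tag{3}$$
*Then $\int_Fp\le\operatorname{Per}(F)$ whenever $\partial F\subset\mathcal T$. If the lower inequality in (3) is strict off $\Gamma[\psi]$, equality forces $\partial F\subset\Gamma[\psi]$.*

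**Proof:** Define
$$g(y,r)=-\frac1{1-r\kappa}\int_{\psi(y)}^r(1-t\kappa)(p+\operatorname{div}\mathbf n)(y,t)\,dt,\qquad z=\mathbf n+g\nu .$$
The field $z$ is continuous, equals $\mathbf n$ on $\Gamma[\psi]$, and satisfies $-\operatorname{div}z=p$ in $\mathcal T$. By (3), $-1<g\le0$, so $|z|^2\le1+g+g^2\le1$.

There is a union $F_0$ of the sets $\Omega_j[\psi]$ such that $\chi_F-\chi_{F_0}$ has compact support in $\mathcal T$. Therefore $\int z\cdot D(\chi_F-\chi_{F_0})=\int(\chi_F-\chi_{F_0})p$. The first condition in (3) gives $\int z\cdot D\chi_{F_0}=\int_{F_0}p$. Hence
$$\int_Fp=\int z\cdot D\chi_F\le\operatorname{Per}(F).$$
In the strict case, $|z|<1$ off $\Gamma[\psi]$. □

## 3 Application to Gaussian deblurring

Let $K$ be convolution with the Gaussian of covariance $\frac12\epsilon^2I$. Then $Q=K^*K=K^2$ has the kernel $\epsilon^{-2}q(\cdot/\epsilon)$, where $q(\tau,t)=\varphi(\tau)\varphi(t)$. Here $\varphi$ is the standard normal density, and $\Phi$ will denote its distribution function. The data are
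$$f=Ku_*+\sigma W,$$
with Gaussian white noise $W$. The function $\zeta=\sigma KW$ is smooth, and $Kf=Qu_*+\zeta$. We write the quadratic fidelity without its constant term:
$$S(u)=\tfrac12\|Ku\|_2^2-\langle Kf,u\rangle .$$

We treat the two penalties of [16] and [20] together:

- for $h(u)=\frac12\|u\|_{BV}^2$, let $N(u)=\|u\|_{BV}$ and $\iota=1$;
- for $h(u)=TV(u)$, let $N(u)=1$ and $\iota=0$.

In both cases $N(u)(\iota+p)\in\partial h(u)$ if $u>0$ and $p\in\partial TV(u)$.

**Algorithm 3.1.** Take $\xi_0\in C^\infty(\Omega)$ and $\lambda>0$. For $i=1,2,\dots$, let
$$u_i=\arg\min_u\big\{S(u)+\lambda\big(h(u)-\langle\xi_{i-1},u\rangle\big)\big\},\qquad \xi_i=\xi_{i-1}+\lambda^{-1}(Kf-Qu_i).$$

Minimizers are unique because $K$ is injective. For the squared norm and $\xi_0=0$, this is Algorithm 4.1 of [16] with exact minimization. A nonzero $\xi_0$ is also admissible in the inexact framework of [15], [16], since it is a subgradient of $h$ at $u_0=0$ up to the finite tolerance $h^*(\xi_0)$.

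For a cartoon $u$, let $p[u]$ be the unique function such that $p[u]-\xi_0/N(u)$ is constant on each region and $\int_{\Omega_j}p[u]=\Pi_j$. When $\xi_0=0$, it equals $\Pi_j/|\Omega_j|$ on $\Omega_j$. We fix a reference cartoon $u^\circ$ and use the following

**Assumptions (A)**

1. $p[u^\circ]^-<\kappa<p[u^\circ]^+$ on the edges of $u^\circ$.
2. $p[u^\circ]$ is strict for $u^\circ$.

These assumptions involve neither the blur nor the noise.

A cartoon is *$\eta$-close* to $u^\circ$ if its edges have parametrizations within $\eta$ of those of $u^\circ$ in $C^2$, and its grey values are within $\eta$ of the corresponding ones. Let $\mathcal U$ be the class of $\eta$-close cartoons with $C^s$ edges and $\|\kappa\|_{C^{s-2}}\le R$.

**Theorem 3.2.** *Assume (A), and let $s\ge3$ be an integer and $R>0$. There is $\eta>0$ such that the following holds for every $0<\theta<\frac12$ and every fixed $k\ge k_0(s,\theta)$. Let $\epsilon$ be sufficiently small, let*
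$$\epsilon^{1-\theta}\le\lambda\le\epsilon^\theta,\qquad 0\le\sigma\le\lambda\epsilon^{1+\theta},\tag{4}$$
*and put*
$$\ell=\sqrt{\lambda\epsilon},\qquad \mathcal E=\ell^s+\sigma\sqrt{\epsilon L/\ell}.$$
*For every $u_*=\sum_jc_j\chi_{\Omega_j}\in\mathcal U$, with probability at least $1-\epsilon$, the first $k$ iterates exist and are cartoons of the form $u_i=\sum_jc_{i,j}\chi_{\Omega_j[\psi_i]}$. Moreover,*
$$\|\psi_k\|_\infty\le C\mathcal E,\qquad \max_j|c_{k,j}-c_j|\le C(\mathcal E+\sigma\sqrt L).\tag{5}$$
*The constant $C$ and the smallness threshold for $\epsilon$ depend only on $u^\circ,\xi_0,s,R,\theta,k$.*

The proof occupies Sections 3.1–3.4. All geometric quantities refer to $u_*$, and all estimates are uniform over $\mathcal U$ and (4). We put
$$N=N(u_*),\qquad m=s-2,\qquad \vartheta=\epsilon^{\theta/3},\qquad |||\xi|||=\|\xi\|_\infty+\epsilon\|\nabla\xi\|_\infty .$$
By (4), $\ell^2\le\epsilon\le\lambda$, and $L^n(\lambda+\epsilon/\ell)=o(\vartheta)$ for every $n$. A quantity is *negligible* if it is $O(\epsilon^n)$ for every $n$.

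### 3.1 Equations for the edges and grey values

For $x=(\beta,a)\in C^1(\Gamma)\times\mathbb R^J$, define
$$\psi=\ell^2\beta,\quad A=\sum_ja_j\chi_{\Omega_j},\quad u[x]=\sum_j(c_j+\lambda a_j)\chi_{\Omega_j[\psi]},\quad \mu[x]=\frac{u_*-u[x]}\lambda .$$
We look for iterates $u_i=u[x_i]$. The update then gives
$$\xi_i=\xi_0+\sum_{l\le i}Q\mu[x_l]+\frac i\lambda\,\zeta.\tag{6}$$
We require $\xi_i/N(u_i)-\iota$ to equal the curvature on $\Gamma[\psi_i]$ and to have integral $\Pi_j[\psi_i]$ over $\Omega_j[\psi_i]$. By (2), this means
$$E(x_i)\xi_i=H(x_i),\qquad i=1,\dots,k,\tag{7}$$
where
$$E(x)\xi=\Big((1-\kappa\psi)\,\xi(\gamma+\psi\nu),\ \big(\textstyle\int_{\Omega_j[\psi]}\xi\big)_j\Big),$$
$$H(x)=N(u[x])\Big((1-\kappa\psi)(\iota+\kappa/w)+(\psi'/w)',\ \big(\iota|\Omega_j[\psi]|+\Pi_j[\psi]\big)_j\Big).$$

For $n\in\{0,m\}$, let $X_n=C^{n+1}(\Gamma)\times\mathbb R^J$ with the norm
$$\|x\|_n=\|\beta\|_{C^n}+\ell\|\beta'\|_{C^n}+|a|.$$
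Let $Y_n$ consist of the pairs $(g_0+\ell g_1',v)$ with $g_0,g_1\in C^n(\Gamma)$ and $v\in\mathbb R^J$. Its norm is $\inf(\|g_0\|_{C^n}+\|g_1\|_{C^n})+|v|$, the infimum being over all representations. Directly from the definition, on bounded subsets of $X_0$,
$$\|(E(x)-E(\tilde x))\xi\|_{Y_0}\le C\lambda\,|||\xi|||\,\|x-\tilde x\|_0.\tag{8}$$

The function $b=[u_*]/\sqrt{2\pi}$ is a positive constant on each edge. The leading parts of (7) will be
$$Bx=\big(b\beta-\bar A,\ (-|\Omega_j|a_j)_j\big),\qquad Dx=(N\ell^2\beta'',0).$$

**Lemma 3.3.** *Let $x,\tilde x$ range over a ball of fixed radius in $X_n$, $n\in\{0,m\}$.*

*i) $|||Q\mu[x]|||\le C$ and $\|Q\mu[x]+A\|_{L^1}\le C\epsilon\|x\|_0$.*

*ii) At distance at least $2L\epsilon$ from $\Gamma$, the function $Q\mu[x]+A$ is negligible. In a fixed tube,*
$$Q\mu[x](\gamma+r\nu)=-A^--[A]\Phi(r/\epsilon)+[u_*]\,\varphi(r/\epsilon)\beta(y)+\mathcal R,\qquad |\mathcal R|+\epsilon|\partial_r\mathcal R|\le C\vartheta.\tag{9}$$

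*iii) The maps*
$$E(\tilde x)Q\mu[x]-Bx,\qquad H(x)-H(0)-Dx,\qquad (E(x)-E(0))\xi_0$$
*vanish at $x=0$ and are $C\vartheta$-Lipschitz in all their arguments, from $X_n$ to $Y_n$.*

**Proof:** The function $\mu[x]+A$ vanishes outside the strip between $\Gamma$ and $\Gamma[\psi]$. In the strip it equals $\lambda^{-1}([u_*]+\lambda[A])\operatorname{sign}\beta$, and the width is $\lambda\epsilon|\beta|$. Also $\|QA-A\|_{L^1}\le C\epsilon|a|$. These facts give i), and show that $x\mapsto Q\mu[x]+A$ is $C\epsilon$-Lipschitz from $X_0$ to $L^1$.

Cut off $q$ smoothly and radially between the radii $L/2$ and $L$, obtaining $\tilde q$. The discarded part of the kernel is negligible together with its derivatives, so it affects none of the estimates. This proves ii) at distance at least $2L\epsilon$ from $\Gamma$.

For $|\rho|\le2L$, evaluate the convolution at $\gamma(y)+\epsilon\rho\nu(y)$, and write the integration point as $\gamma(y+\epsilon\tau)+\epsilon t\nu(y+\epsilon\tau)$. Only $|\tau|,|t|\le3L$ contribute. The difference of these two points, divided by $\epsilon$, is
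$$Z=\tau\gamma'(y)+(t-\rho)\nu(y)+\epsilon\int_0^1\big[(1-v)\tau^2\gamma''+t\tau\nu'\big](y+v\epsilon\tau)\,dv .$$
The functions $\gamma''$, $\nu'$ and $\kappa$ are bounded in $C^m$, and $\tilde q$ is radial. Hence
$$\mathcal G(y,\tau,t,\rho):=\tilde q(Z)\,(1-\epsilon t\kappa(y+\epsilon\tau))=\varphi(\tau)\varphi(t-\rho)+O(\epsilon L^C).$$
The same error bound holds after at most $m$ derivatives in $y$ and any fixed number of derivatives in $t,\rho$. The convolution equals
$$-\iint\mathcal G\,A^{\operatorname{sign}t}\,dt\,d\tau+([u_*]+\lambda[A])\int\!\!\int_0^1\mathcal G\big(y,\tau,v\lambda\beta(y+\epsilon\tau),\rho\big)\,\beta(y+\epsilon\tau)\,dv\,d\tau .$$
We make three successive replacements in this expression:

1. Replace $\mathcal G$ by $\varphi(\tau)\varphi(t-\rho)$, with error $O(\epsilon L^C)$.
2. Replace $v\lambda\beta$ and $\lambda[A]$ by zero, with error $O(\lambda)$.
3. Replace $\beta(y+\epsilon\tau)$ by $\beta(y)$. The error is $O(\epsilon/\ell)$, since $\|\beta(\cdot+\epsilon\tau)-\beta\|_{C^n}\le|\tau|(\epsilon/\ell)\|x\|_n$.

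What remains is the main term of (9), up to a negligible quantity. The error bounds persist after differentiation in $\rho$, which proves ii).

For iii), take $\rho=\lambda\tilde\beta(y)$. We use the following consequence of the chain rule. Suppose that $G(y,v)$ and its derivatives, up to order $n$ in $y$ and $n+1$ in $v$, are bounded by $M$. Then $g\mapsto G(\cdot,g(\cdot))$ is $CM$-Lipschitz on bounded subsets of $C^n$.

Since translations are isometries of $C^n$, this applies under the integrals in the first two errors. The third error is $[u_*]\varphi(\lambda\tilde\beta)$ times a linear map of $x$ with norm $O(\epsilon/\ell)$. Replacing $\Phi(\lambda\tilde\beta)$, $\varphi(\lambda\tilde\beta)$ and $1-\kappa\tilde\psi$ by $\frac12$, $\varphi(0)$ and $1$ adds $O(\lambda)$ to the Lipschitz constant. This treats the first component of $E(\tilde x)Q\mu[x]-Bx$. Its other components are covered by the $L^1$ estimate above and by (8).

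Finally, $\psi=\ell^2\beta$ and $\psi'^2=\ell^2(\ell\beta')^2$. Thus $w$ (with values in $C^n$), $|\Omega_j[\psi]|$, $\Pi_j[\psi]$ and $E(x)\xi_0$ are $C\ell^2$-Lipschitz in $x$. Moreover, $N(u[x])$ is $C\lambda$-Lipschitz in $a$ and $C\ell^2$-Lipschitz in $\beta$. The identity
$$(\psi'/w)'-\ell^2\beta''=\ell\big(\ell\beta'(w^{-1}-1)\big)'$$
completes the proof. □

### 3.2 Solution of the equations

Put $\tilde\ell=\ell\sqrt{N/b}$ and $P=(I-\tilde\ell^2\partial_y^2)^{-1}$. On each edge, $P$ is periodic convolution with $e^{-|y|/\tilde\ell}/(2\tilde\ell)$. The operators $P$, $\tilde\ell\partial_yP$ and $\tilde\ell^2\partial_y^2P=P-I$ have norm at most $2$ on $C^n$.

Solving first for $a$ and then for $\beta$, we see that $B-D:X_n\to Y_n$ has a uniformly bounded inverse. So does the block triangular operator
$$\mathcal L\mathbf x=\big(B(x_1+\dots+x_i)-Dx_i\big)_{i\le k},\qquad \mathbf x=(x_1,\dots,x_k).$$
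Define $\mathbf x^{\rm lin}$ by
$$(\mathcal L\mathbf x^{\rm lin})_i=H(0)-E(0)\xi_0,\qquad i\le k.\tag{10}$$
It is bounded in $X_m^k$. By Lemma 3.3, the system (6), (7) reads
$$\mathbf x=\mathbf x^{\rm lin}-\mathcal L^{-1}\big(\mathcal N(\mathbf x)+\mathcal Z(\mathbf x)\big),\qquad \mathcal Z(\mathbf x)_i=\frac i\lambda E(x_i)\zeta,\tag{11}$$
where $\mathcal N(0)=0$ and $\mathcal N$ is $C\vartheta$-Lipschitz on bounded sets, for both values of $n$.

If $\zeta=0$, the right side of (11) is a contraction of the unit ball of $X_m^k$ centered at $\mathbf x^{\rm lin}$. Denote its fixed point by $\hat{\mathbf x}$. It is deterministic, and $\|\hat x_i\|_m\le C$.

**Lemma 3.4.** *With probability at least $1-\epsilon$, for all $j$ and all $i\le k$,*
$$|||\zeta|||\le\frac{C\sigma\sqrt L}\epsilon,\qquad \Big|\int_{\Omega_j}\zeta\Big|\le C\sigma\sqrt L,\qquad \|E(\hat x_i)\zeta\|_{Y_0}\le\frac{C\sigma\sqrt L}{\sqrt{\epsilon\ell}}.\tag{12}$$

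**Proof:** The values of $\zeta$ and $\epsilon\nabla\zeta$ have variance at most $C\sigma^2/\epsilon^2$. The integral of $\zeta$ over a fixed set has variance at most $\sigma^2$.

Let $g$ be the first component of $E(\hat x_i)\zeta$. The integral of the kernel of $Q$ along $\Gamma[\hat\psi_i]$ is at most $C/\epsilon$. By Schur's test, $\int g\phi\,dy$ has variance at most $C\sigma^2\epsilon^{-1}\|\phi\|_{L^2(\Gamma)}^2$. Hence the values of $Pg$ and $\ell(Pg)'$ have variance at most $C\sigma^2/(\epsilon\ell)$. Their suprema control the $Y_0$ norm, because $g=Pg-\tilde\ell^2(Pg)''$.

Apply the Gaussian tail bound on grids of mesh $\epsilon^{10}$. Between grid points use $\|\zeta\|_{C^2}\le\sigma\epsilon^{-7}$. This bound fails with probability $O(\epsilon^2)$, since $\mathbb E\|\zeta\|_{H^4}\le C\sigma\epsilon^{-5}$. □

From now on we assume (12). By (4), $|||\zeta/\lambda|||=o(1)$. By (8), both $\mathcal Z$ and its Lipschitz constant are $o(1)$ on bounded subsets of $X_0^k$. Thus (11) is a contraction of the unit ball of $X_0^k$ centered at $\mathbf x^{\rm lin}$. Its fixed point $\mathbf x$ satisfies
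$$\|\mathbf x-\mathbf x^{\rm lin}\|_0=o(1),\qquad \ell^2\|\mathbf x-\hat{\mathbf x}\|_0\le C\ell^2\|\mathcal Z(\hat{\mathbf x})\|_{Y_0}\le C\sigma\sqrt{\epsilon L/\ell}.\tag{13}$$
Equation (7) shows that $\psi_i'/w$ is $C^1$, and hence that $\psi_i\in C^2$.

### 3.3 Identification with the iterates

Fix $i\le k$, and put $\psi=\psi_i$ and $p=\xi_i/N(u[x_i])-\iota$. We show that $p\in\partial TV(u[x_i])$.

The grey values of $u[x_i]$ differ from those of $u_*$ by $O(\lambda)$, so they are positive and the jumps keep their signs. The integral conditions in (7) then give the first and third conditions in (1). It remains to prove that $\int_Fp\le\operatorname{Per}(F)$ for all $F$.

Let $p_*=p[u_*]$. If $\eta$ is small, (A1) gives $p_*^+-\kappa\ge c$ and $\kappa-p_*^-\ge c$ throughout $\mathcal U$. Since $m\ge1$, we have $\|\ell^2(\beta_i^{\rm lin})''\|_\infty=O(\ell)$. Therefore (10) and (13) imply, uniformly,
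$$\xi_0-\sum_{l\le i}A_l=N(\iota+p_*)+o(1),\qquad b\sum_{l\le i}\beta_l=N(\kappa-\bar p_*)+o(1).$$
Insert these relations and (9) into (6). We obtain $p=p_*+o(1)$ at distance at least $2L\epsilon$ from $\Gamma$. In a fixed tube,
$$p(\gamma+r\nu)=\mathcal P(y,r/\epsilon)+\frac{\xi_0(\gamma+r\nu)-\xi_0(\gamma)}N+\mathcal R,\qquad |\mathcal R|+\epsilon|\partial_r\mathcal R|=o(1),\tag{14}$$
where
$$\mathcal P(y,\rho)=p_*^-+[p_*]\Phi(\rho)+(\kappa-\bar p_*)e^{-\rho^2/2}.$$

This profile crosses the value $\kappa$ exactly once. Indeed,
$$\mathcal P-\kappa=(p_*^+-\kappa)\big(\Phi-\tfrac12e^{-\rho^2/2}\big)+(\kappa-p_*^-)\big(\tfrac12e^{-\rho^2/2}-1+\Phi\big).$$
For $\rho\ge0$, the first bracket is at least $\Phi(\rho)-\frac12$. The second is nonnegative by the Gaussian tail inequality $1-\Phi(\rho)\le\frac12e^{-\rho^2/2}$. The case $\rho\le0$ is symmetric. Consequently,
$$\operatorname{sign}(\rho)(\mathcal P-\kappa)\ge c\min(|\rho|,1),\qquad \partial_\rho\mathcal P\ge c\ \text{ for }|\rho|\le\rho_0,\tag{15}$$
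with fixed $c,\rho_0>0$.

On $\Gamma[\psi]$ we have $p=\kappa[\psi]$ and $\psi/\epsilon=O(\lambda)$. Hence (14) gives $\kappa[\psi]=\kappa+o(1)$, and (2) gives $\psi''=o(1)$. Let $\mathbf n$ be the unit normal field of the foliation $\{\Gamma[\psi+t]\}_t$. Expanding (2), we find
$$-\operatorname{div}\mathbf n=\kappa[\psi+t]=\kappa[\psi]+O(|t|),\qquad t=r-\psi(y).$$

We now check the sign condition in (3). For $|r|\le\rho_0\epsilon$, relations (14) and (15) give $\partial_rp\ge c/(2\epsilon)$, so $p+\operatorname{div}\mathbf n$ has the sign of $t$. For $\rho_0\epsilon\le|r|<r_1$, they give
$$\operatorname{sign}(t)(p+\operatorname{div}\mathbf n)\ge c\min(\rho_0,1)-Cr_1-o(1).$$
They also give $\|p\|_\infty\le\Lambda$. Thus (3) holds for a small fixed $r_1$.

The numbers $r_1$ and $\Lambda$ are independent of $k$ and $\theta$, and need not change when $\eta$ decreases. Choose $\eta$ so small that $\Gamma$ is within $r_1/4$ of the edges of $u^\circ$ and $\|p_*-p[u^\circ]\|_1\le\eta_1/2$, where $\eta_1$ comes from Lemma 2.1 with $r_0=r_1/4$.

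Since $\|p-p_*\|_1=o(1)$, a minimizer of $\operatorname{Per}(F)-\int_Fp$ has its boundary in $\mathcal T$. By Lemma 2.2, the minimum is nonnegative. Hence $\xi_i\in\partial h(u[x_i])$. This is the optimality condition in Algorithm 3.1, so $u_i=u[x_i]$ by induction on $i$.

### 3.4 Error estimates

First consider the noise-free solution, and let $\hat\xi_i$ be given by (6) with $\zeta=0$. Subtracting consecutive equations (7) yields
$$E(\hat x_i)Q\mu[\hat x_i]+\big(E(\hat x_i)-E(\hat x_{i-1})\big)\hat\xi_{i-1}=H(\hat x_i)-H(\hat x_{i-1}).$$
By Lemma 3.3 and (8),
$$\|(B-D)\hat x_i+D\hat x_{i-1}\|_{Y_0}\le C\vartheta\big(\|\hat x_i\|_0+\|\hat x_{i-1}\|_0\big).$$
The operator $T=-(B-D)^{-1}D$ is given by $T(\beta,a)=((I-P)\beta,0)$. It is the error operator of iterated Tikhonov smoothing along the edges. We obtain $\|\hat x_i-T\hat x_{i-1}\|_0\le C\vartheta\|\hat x_{i-1}\|_0$, and therefore
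$$\|\hat x_{i+m}-T^m\hat x_i\|_0\le C\vartheta\|\hat x_i\|_0.$$

We have $\|(I-P)g\|_{C^{n-1}}\le C\ell\|g\|_{C^n}$ for every $n\ge1$, and $P$ commutes with differentiation. Hence $\|T^mx\|_0\le C\ell^m\|x\|_m$. Since *all* the $\hat x_i$ are bounded in $X_m$,
$$\|\hat x_{i+m}\|_0\le C\ell^m+C\vartheta\|\hat x_i\|_0.$$
As $\vartheta^{3m/\theta}=\epsilon^m\le\ell^m$, iteration gives $\|\hat x_i\|_0\le C\ell^m$ for $i\ge k_1:=1+m\lceil3m/\theta\rceil$. Together with (13),
$$\|\psi_i\|_\infty\le\ell^2\|x_i\|_0\le C\mathcal E,\qquad k_1\le i\le k.\tag{16}$$

For the grey values, let $e_i=\lambda|a_i|$ and $i>k_1$. Subtract the integral conditions in (7) at the steps $i$ and $i-1$, and multiply by $\lambda$. Using (16), the bound $\|\xi_{i-1}\|_\infty\le C$ and the Lipschitz estimates at the end of the proof of Lemma 3.3, we get
$$\Big|\int_{\Omega_j[\psi_i]}\big(\lambda Q\mu[x_i]+\zeta\big)\Big|\le C\lambda(e_i+e_{i-1}+\mathcal E).$$
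By Lemma 3.3 i), (12) and (16), the integral equals $-\lambda a_{i,j}|\Omega_j|+O(\mathcal E+\sigma\sqrt L)$. Thus
$$e_i\le C\big(\mathcal E+\sigma\sqrt L+\lambda e_{i-1}\big).$$
Since $\lambda^{s/\theta}\le\epsilon^s\le\mathcal E$, estimate (5) holds for $k\ge k_0:=k_1+\lceil s/\theta\rceil$. This proves Theorem 3.2. □

### 3.5 A priori strategy and optimality

**Corollary 3.5.** *Assume (A), let $u_*\in\mathcal U$ and $\sigma=\epsilon^\alpha$. For every sufficiently large fixed $k$ and all small $\epsilon$, each of the following holds with probability at least $1-\epsilon$.*

*i) If $1<\alpha<s$ and $\lambda=\epsilon^t$ with a fixed $t$ such that $\max(0,2\alpha/s-1)<t<\min(1,\alpha-1)$, then*
$$\|u_k-u_*\|_1\le C\sigma\sqrt L .$$

*ii) If $(2s-1)/4<\alpha<s$ and $\lambda=\epsilon^{-1}(\sigma^2\epsilon L)^{2/(2s+1)}$, then*
$$d_H(\Gamma[\psi_k],\Gamma)+\|u_k-u_*\|_2^2\le C(\sigma^2\epsilon L)^{s/(2s+1)},$$
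*where $d_H$ is the Hausdorff distance.*

**Proof:** In i), condition (4) holds for some $\theta>0$, and $\ell^s\le\sigma$.

In ii), $\ell$ equals $\epsilon^{(2\alpha+1)/(2s+1)}$ up to a logarithmic factor, and the exponent lies strictly between $\frac12$ and $1$. The noise condition in (4) reduces to $\alpha(2s-3)>2$, which is satisfied. The two terms of $\mathcal E$ are equal, and $\sigma^2L\le\mathcal E$. Both claims follow from (5). □

The next proposition uses the classical constructions of [18].

**Proposition 3.6.** *Suppose that $u^\circ$ has $C^s$ edges with $\|\kappa\|_{C^{s-2}}<R$, and let $\sigma=\epsilon^\alpha$ with $\alpha>0$. There is $c>0$ such that, for small $\epsilon$ and any estimators $\tilde u,\tilde\Gamma$, each of the events*
$$d_H(\tilde\Gamma,\Gamma)\ge c(\sigma^2\epsilon L)^{\frac s{2s+1}},\qquad \|\tilde u-u_*\|_2^2\ge c(\sigma^2\epsilon)^{\frac s{2s+1}},\qquad \|\tilde u-u_*\|_1\ge c\sigma$$
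*has probability at least $c$ for some $u_*\in\mathcal U$.*

**Proof:** We use [23, Theorem 2.5]. If $M+1\ge3$ parameters are pairwise $2t$ apart, and their Kullback–Leibler divergences from the first are at most $\frac1{10}\log M$, then every estimator errs by at least $t$ at one of them, with probability bounded below.

Place $M_0\asymp1/\ell$ disjoint smooth bumps of width $\ell$ and height $c_1\ell^s$ on a short arc of an edge of $u^\circ$, in a fixed transversal direction. For small $c_1$ and $\ell$, every selection of bumps gives an image $u\in\mathcal U$. If $n$ bumps are selected, the divergence from $u^\circ$ is
$$\frac{\|K(u-u^\circ)\|_2^2}{2\sigma^2}\le\frac{\|u-u^\circ\|_1\,\|Q(u-u^\circ)\|_\infty}{2\sigma^2}\le\frac{Cc_1^2\,n\,\ell^{2s+1}}{\sigma^2\epsilon}.$$

For the first event, take single bumps and $\ell^{2s+1}=\sigma^2\epsilon L$. For the second, take $\ell^{2s+1}=\sigma^2\epsilon$. By the Varshamov–Gilbert bound there are at least $2^{M_0/8}$ selections which differ from each other, and from the empty one, in at least $M_0/8$ bumps. Their squared $L^2$ distances are at least $c\ell^s$. In both cases the divergence condition holds for small $c_1$.

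For the third event, test $u^\circ$ against $u^\circ+\sigma$, whose divergence is $\frac12$. □

## 4 Several choices of the initialization

### 4.1 The zero initialization

For $\xi_0=0$, Assumptions (A) are a strict form of calibrability in the sense of [2].

**Proposition 4.1.** *Assumptions (A) hold with $\xi_0=0$ in the following cases.*

*i) $u^\circ$ consists of horizontal bands, each brighter than both neighbours or darker than both.*

*ii) $u^\circ$ consists of objects $E_j=x_j+\varrho C_j$, all brighter than a constant background. Here the $x_j$ are distinct points, the $C_j$ are convex $C^2$ bodies with $0<\kappa<\operatorname{Per}(C_j)/|C_j|$, and $\varrho$ is a sufficiently small fixed number.*

**Proof:** In i), $p=p[u^\circ]$ equals $\pm2$ divided by the width of the band, and $\kappa=0$. Moreover $p=-\operatorname{div}z$, where $z$ is the vertical field which is affine on each band and equals $\nu$ on the edges. Since $|z|<1$ off the edges, $p$ is strict.

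In ii), let $E=\bigcup_jE_j$. Then $p=\operatorname{Per}(E_j)/|E_j|$ on $E_j$, and $p=-p_0$ outside $E$, with $0<p_0=O(\varrho)$. This gives (A1). For $e(F)=\operatorname{Per}(F)-\int_Fp$, submodularity and $e(E)=0$ give
$$e(F)\ge e(F\cap E)+e(F\cup E).$$
A convex planar body whose curvature does not exceed its ratio of perimeter to area is the unique minimizer of that ratio among its subsets [17]. Hence $e(F\cap E)\ge0$, with equality only for unions of the $E_j$.

At distance $t\le2t_0$ from $E_j$, where $t_0$ is small and fixed, put
$$z=\frac{1-p_0(t+\kappa t^2/2)}{1+\kappa t}\,\nu .$$
Then $\operatorname{div}z=p_0$ and $|z|<1$ for $t>0$. Also $z=O(\varrho)$ for $t\ge t_0/4$. Cut off $z$ between $t_0$ and $2t_0$.

The resulting defect $p_0-\operatorname{div}z$ is $O(\varrho)$, vanishes for $t<t_0$, and has integral zero. On the fixed domain $\Omega\setminus\bigcup_j\overline{B(x_j,t_0/2)}$, Bogovskii's theorem [12, Section III.3] represents it as the divergence of a field of norm $O(\varrho)$ in $W_0^{1,4}\subset C^0$. Adding this field, we obtain $-\operatorname{div}z=p$ and $|z|<1$ outside $\bar E$, with $z=\nu$ on $\partial E$. Hence $e(F\cup E)\ge0$, with equality only if $F\cup E$ is $E$ or $\Omega$. □

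Thus Theorem 3.2 applies to the algorithms of [16] and [20], with their usual initialization, on a fixed $C^2$ neighbourhood of each of these images.

### 4.2 General shapes

**Proposition 4.2.** *For every cartoon $u^\circ$ there is $\xi_0\in C^\infty(\Omega)$ for which (A) holds.*

**Proof:** Let $z=(1-\frac12[u^\circ]|r|)\chi(r)\nu$, where $0\le\chi\le1$ is a smooth cutoff with small support, equal to $1$ near $0$. The function $\tilde p=-\operatorname{div}z$ is strict for $u^\circ$, has integral $\Pi_j$ over $\Omega_j$, and has traces $\kappa\pm\frac12[u^\circ]$. In particular, $\tilde p-u^\circ$ is continuous.

Choose a smooth $\xi_0$ such that $\xi_0/N(u^\circ)$ is uniformly close to $\tilde p-u^\circ$. Then $p[u^\circ]$ is uniformly close to $\tilde p$. This gives (A1). It also gives (3), with strict lower inequality, for $\psi=0$, $\mathbf n=\nu$ and a small fixed tube.

By Lemma 2.1, applied with $p^\circ=\tilde p$, every minimizer of $\operatorname{Per}(F)-\int_Fp[u^\circ]$ has its boundary in that tube. By Lemma 2.2, the minimum is zero and all minimizers are unions of regions. This is (A2). □

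Call a family $\mathcal K$ of cartoons *precompact* if every sequence in it has a subsequence converging to a cartoon, in the sense of $\eta$-closeness with $\eta\to0$.

**Corollary 4.3.** *Let $\mathcal K$ be a precompact family of cartoons with $C^s$ edges and $\|\kappa\|_{C^{s-2}}\le R$. There are a finite list of smooth initializations, independent of $\epsilon$ and $\sigma$, and a rule selecting one of them from $f$, such that the conclusions of Theorem 3.2 and Corollary 3.5 hold uniformly on $\mathcal K$, with probability at least $1-C\epsilon$.*

**Proof:** The $L^2$ closure of $\mathcal K$ is compact and consists of cartoons. For each $u^\circ$ in it, take $\xi_0$ from Proposition 4.2 and $\eta$ from Theorem 3.2. By precompactness there is $\varrho>0$ such that every $u\in\mathcal K$ with $\|u-u^\circ\|_2<3\varrho$ is $\eta$-close to $u^\circ$. Finitely many balls $B(u_l^\circ,\varrho_l)$ cover $\mathcal K$.

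Select the first $l$ with $\|Kf-u_l^\circ\|_2<2\varrho_l$. On the event (12), $\|Kf-u_*\|_2=o(1)$ uniformly. Hence such an $l$ exists, and $\|u_*-u_l^\circ\|_2<3\varrho_l$. Apply Theorem 3.2 to all indices with this last property and take a union bound. □

The list only describes the shapes to a fixed accuracy. The decay of the error with $\epsilon$ and $\sigma$ is produced by the iteration.

## 5 Comparison with the one-step model

Let $u^\lambda$ minimize $S(u)+\lambda TV(u)$, as in [21]. Assumptions (A) are not needed in this section.

**Theorem 5.1.** *Let $u_*$ be any cartoon with $C^s$ edges, $s\ge3$ an integer, and let $\sigma=\epsilon^\alpha$. Let $4c_0$ be the smallest gap between distinct grey values of $u_*$. There is $C_0$ such that the following statements hold for all $\lambda>0$ simultaneously, with probability tending to one as $\epsilon\to0$.*

*i) If $1<\alpha<s$, then $\|u^\lambda-u_*\|_1\ge L^{-C_0}(\sigma^2\epsilon)^{1/3}$.*

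*ii) If $2<\alpha<s$ and some edge has nonconstant curvature, then*
$$\|u^\lambda-u_*-A\|_1\ge L^{-C_0}(\sigma\epsilon)^{2/3}$$
*for every $A$ which is constant on each region and satisfies $\|A\|_\infty\le c_0$.*

Both bounds exceed the error $C\sigma\sqrt L$ of Corollary 3.5 i) by a negative power of $\epsilon$. Part ii) shows that loss of contrast is not the only defect of the one-step model.

For the proof, fix one edge, with nonconstant curvature in case ii). Fix a level $t$ between its two adjacent grey values, at distance at least $2c_0$ from all grey values. Put $E=\{u^\lambda>t\}$ and $E_*=\{u_*>t\}$. The optimality condition is
$$\lambda p=\zeta-Q(u^\lambda-u_*),\qquad p\in\partial TV(u^\lambda).\tag{17}$$

**Lemma 5.2.** *Let $U$ be an open subset of a fixed tube around the chosen edge, and let $\omega\ge1$. Let $X$ be a $C^2$ field with $X=\phi\nu$ on the edge and $|\nabla^nX|\le C\omega^n$ for $n\le2$. Suppose that some $\chi\in C_c^\infty(U;[0,1])$ equals $1$ on the support of $X$ and satisfies $|\nabla\chi|\le C\omega$. With $V=|(E\triangle E_*)\cap U|$,*
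$$\Big|\int(p-\kappa)\phi\,dy\Big|\le CV\big(\omega^2+\omega\|p\|_{L^\infty(U)}+\|\nabla p\|_{L^\infty(U)}\big).\tag{18}$$

**Proof:** Write $p=-\operatorname{div}z$ with $|z|\le1$, and let $\nu_E$ be the inner normal of $E$. Mollifying $z$ shows that $-\int_F\operatorname{div}(\chi z)\le\int\chi\,d|D\chi_F|$ for every $F$. The same holds with $1-\chi$. Since $\int_Ep=\operatorname{Per}(E)$, both are equalities for $F=E$. Using the equality for $E$ and the inequality for $E_*$,
$$\tfrac12\int\chi|\nu_E-\nu|^2d|D\chi_E|=\int_E\operatorname{div}\big(\chi(\nu-z)\big)\le\int(\chi_E-\chi_{E_*})\operatorname{div}\big(\chi(\nu-z)\big)\le CV\big(\omega+\|p\|_{L^\infty(U)}\big).$$

The tangential divergence of $X$ on a curve with normal $n$ is $g(x,n)=\operatorname{div}X-n\cdot\nabla X\,n$. Choose $Y(x)$ so that $n\mapsto Y(x)\cdot n$ agrees with $g(x,\cdot)$ to first order on the unit circle at $n=\nu$. Then
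$$|\operatorname{div}Y|\le C\omega^2,\qquad |g(x,n)-Y\cdot n|\le C\omega\chi|n-\nu|^2 .$$
The integral of the tangential divergence over the edge is $-\int\kappa\phi\,dy$. By the divergence theorem and the preceding estimates,
$$\Big|\int g(x,\nu_E)\,d|D\chi_E|+\int\kappa\phi\,dy\Big|\le CV\big(\omega^2+\omega\|p\|_{L^\infty(U)}\big).$$
Finally, $E$ minimizes $\operatorname{Per}(F)-\int_Fp$, so its first variation vanishes:
$$\int g(x,\nu_E)\,d|D\chi_E|=\int_E\operatorname{div}(pX)=-\int p\phi\,dy+O\big(V\|\operatorname{div}(pX)\|_\infty\big).\qquad\square$$

**Proof of Theorem 5.1:** We work on the event where the first two bounds of (12) hold. Let $\Delta$ be the claimed lower bound. Suppose that for some $\lambda$,
$$u^\lambda=u_*+A+v,\qquad \|v\|_1\le\Delta,$$
with $A=0$ in case i). Note that $\sigma\sqrt L=o(\Delta)$ and $\Delta\ge\epsilon^s$. On $E\triangle E_*$ we have $|v|\ge c_0$.

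*Step 1: the parameter is small.* In case i), the isoperimetric inequality gives $\operatorname{Per}(E)\ge c$. Integrating (17) over $E$ yields
$$c\lambda\le\Big|\int_{E_*}\zeta\Big|+C\Delta\|\zeta\|_\infty+\Delta\le C\Delta .$$

In case ii), test (17) with a fixed smooth function supported inside each region. This gives $\|A\|_\infty\le C(\lambda+\Delta/\epsilon)$. Since $\Delta\le\epsilon^2$, we also have $|||\lambda p|||\le C$.

Choose a fixed smooth $\phi$ on the edge with $\int\phi=0$ and $\int\kappa\phi=1$. On the edge, $QA$ equals the constant $\bar A$ up to $o(1)\|A\|_\infty$. Hence (17) gives
$$\lambda\Big|\int p\phi\,dy\Big|\le C\Delta/\epsilon+o(1)\|A\|_\infty .$$
Lemma 5.2 with $\omega=1$ gives $\lambda|\int p\phi\,dy-1|\le C\Delta(\lambda+1/\epsilon)$. Therefore $\lambda\le C\Delta/\epsilon$.

Put $\bar\lambda=\Delta$ in case i), and $\bar\lambda=\Delta/\epsilon$ in case ii). In both cases,
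$$\lambda+\Delta\le C\bar\lambda,\qquad \|A\|_\infty\le C\Delta/\epsilon,\qquad \bar\lambda\Delta^2=L^{-3C_0}\sigma^2\epsilon.\tag{19}$$

*Step 2: oscillating test functions.* Let $\delta=\sigma/(L^{C_0}\Delta)$. This equals $\epsilon^{(\alpha-1)/3}$ in case i) and $\epsilon^{(\alpha-2)/3}$ in case ii). Define $\omega$ by $e^{-\omega^2\epsilon^2/2}=\delta^2$, so that $\omega\epsilon\asymp\sqrt L$. Below, $\lesssim$ hides constants and powers of $L$ which do not depend on $C_0$.

Put $d=\epsilon L^3$. Choose $M\asymp1/(dL)$ points $y_l$ such that the discs $U_l=B(\gamma(y_l),4dL)$ are disjoint. Let
$$\phi_l(y)=G_l(y)\cos\omega(y-y_l),\qquad G_l(y)=e^{-(y-y_l)^2/(2d^2)}.$$
We cut off $\phi_l$ smoothly on $dL/2\le|y-y_l|\le dL$, which is a negligible change. Let $T_l$ be the measure $\phi_l\,dy$ on the edge.

For $|\rho|\le L$ and $|y-y_l|\le2dL$, we claim that
$$QT_l\big(\gamma(y)+\epsilon\rho\nu(y)\big)=\frac{\delta^2}\epsilon\varphi(\rho)G_l(y)\big(\cos\omega(y-y_l)+O(1/L)\big)+O(\epsilon^{s-2}L^C).\tag{20}$$
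Write the integration variable as $y+\epsilon\tau$. The range $|\tau|>L$ is negligible. By Taylor's formula, the squared distance in the Gaussian, divided by $\epsilon^2$, equals
$$\tau^2+\rho^2+\mathsf p(\tau)+O(\epsilon^{s-1}L^C),$$
where $\mathsf p$ is a polynomial of degree at most $2s$ with coefficients $O(\epsilon L)$. Discarding the remainder produces the last error term of (20).

Write the cosine as the real part of an exponential. The integrand is now entire, and we shift the contour to $\operatorname{Im}\tau=\omega\epsilon$. The vertical segments are negligible. On the new contour, $\mathsf p=O(\epsilon L^C)$ and $G_l(y+\epsilon\tau)=G_l(y)(1+O(1/L))$. Completing the square produces the factor $\delta^2$ and proves (20).

Elsewhere $QT_l$ is negligible. Since $\delta^2\ge\epsilon^{2(s-1)/3}$, formula (20) implies
$$\|QT_l\|_\infty\le C\delta^2/\epsilon,\qquad \|KT_l\|_2^2=\int\phi_l\,QT_l\,dy\ge\delta^2 .$$
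Each inequality $|\langle\zeta,T_l\rangle|\ge\sigma\delta/L$ therefore fails with probability at most $1/L$. With probability at least $1-2/L$, it holds for at least half of the indices. This event does not depend on $\lambda$ or $A$. Among those indices, choose one with $\|v\|_{L^1(U_l)}\le2\Delta/M\lesssim\Delta\epsilon$.

*Step 3: the contradiction.* By (19) and the bound on $QT_l$,
$$|\langle A+v,QT_l\rangle|\lesssim\delta^2\Delta .$$
On $U=B(\gamma(y_l),3dL)$, equation (17) gives $\lambda(|p|+\epsilon|\nabla p|)\lesssim\Delta/\epsilon$, and we have $V\lesssim\Delta\epsilon$. Apply Lemma 5.2 to the field $\phi_l\nu$, cut off at normal distance $d$. This yields
$$\lambda\Big|\int(p-\kappa)\phi_l\,dy\Big|\lesssim\bar\lambda\Delta/\epsilon .$$

Next expand $\kappa$ at $y_l$ to degree $s-3$. The Taylor polynomial has negligible integral against $\phi_l$, because $\omega d\ge L^3$. The remainder gives
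$$\Big|\int\kappa\phi_l\,dy\Big|\lesssim\epsilon^{s-1}\le\Delta/\epsilon .$$
Testing (17) with $T_l$ and using (19), we conclude that
$$\sigma\delta\lesssim\delta^2\Delta+\bar\lambda\Delta/\epsilon=\big(L^{-C_0}+L^{-2C_0}\big)\sigma\delta .$$
For sufficiently large $C_0$ and small $\epsilon$, this is impossible. □

## 6 Conclusion

For narrow Gaussian blur and a suitable initialization, we have shown that the dual norm iteration and the total variation Bregman iteration return exactly piecewise constant images after a bounded number of steps. In the stated range of noise levels they locate $C^s$ edges at the minimax rate for every integer $s\ge3$, although the penalty involves only first derivatives. The one-step model saturates at the power $2/3$ of the noise level. This establishes, in that regime, the advantage of iteration observed in [16].

Several cases remain open. We have not treated the zero initialization for shapes which violate (A), corners and junctions, a fixed blur width, the discrepancy principle, or the Laplace and Poisson fidelities of [16].
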